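# Affine equivariant location estimates with smallest contamination sensitivity at elliptical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an elliptical model in dimension $p\ge2$ with unknown location and scatter and a known, strictly decreasing density generator. The contamination sensitivities of the projection median and of Tukey's median are twice the lower bound given by the univariate median. We construct an affine equivariant functional that does not use the contamination fraction $\varepsilon$ and whose maximum bias is strictly smaller than those of both medians for every $0<\varepsilon<1/2$. Its contamination sensitivity is the smallest possible under affine equivariance, and is at most 1.3 times the lower bound in every dimension. For all $\varepsilon$ sufficiently close to $1/2$ its maximum bias equals the lower bound. We also exhibit bivariate models at which no affine equivariant functional attains the lower bound for small $\varepsilon$.

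*Key words and phrases.* Maximum bias, contamination sensitivity, affine equivariance, multivariate location.

## 1. Introduction

Huber (1964) showed that the median minimizes the maximum asymptotic bias among translation equivariant estimates of the center of a symmetric unimodal distribution. Several affine equivariant versions of the median exist in higher dimensions, among them Tukey's median and the projection estimates of Tyler (1994).

Adrover and Yohai (2002), using a result of He and Simpson (1993), proved that at elliptical models the maximum bias $d_1(\varepsilon)$ of the univariate median is a lower bound for every affine equivariant estimate. Their main result, Theorem 4, gives the maximum bias of the projection estimate based on the median and the MAD (the MP estimate). The ratio of this bias to $d_1(\varepsilon)$ tends to 2 as $\varepsilon\to0$ and to infinity as $\varepsilon\to1/2$; see also Zuo, Cui and Young (2004). For Tukey's median the ratio also starts at 2, and it is infinite from $\varepsilon=1/3$ on [Chen and Tyler (2002)].

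The factor 2 has been reduced in two easier problems. Adrover and Yohai (2010) modified the MP estimate so that it attains the lower bound when the contamination is a point mass. For arbitrary contamination of a normal model with known covariance, Diakonikolas et al. (2018) obtained the factor $\sqrt2$ as $\varepsilon\to0$, by enclosing the set of plausible means in a ball through Jung's (1901) theorem. Gupta, Hopkins and Price (2023) showed that Jung's factor is unavoidable if only a bound on the covariance is assumed. Rates for Gaussian means, up to unspecified constants, are given by Chen, Gao and Ren (2018) and, near $\varepsilon=1/2$, by Peng and Neykov (2026).

Here we allow arbitrary contamination and unknown scatter. For a known, strictly decreasing generator we define a single affine equivariant functional whose maximum bias is below those of the MP estimate and Tukey's median at every $\varepsilon\in(0,1/2)$. It minimizes the contamination sensitivity among affine equivariant functionals, and it lowers the factor 2 to at most 1.3. Its maximum bias is within a constant factor of $d_1(\varepsilon)$ on all of $(0,1/2)$, and equals $d_1(\varepsilon)$ near $1/2$. We also show that the factor 1 is not always attainable for small $\varepsilon$.

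Section 2 fixes the notation and recalls the known bounds. Section 3 defines the functional and states the main results. Section 4 shows that the bias bounds can be realized by estimates computed from samples. All proofs are collected in the Appendix.

## 2. Notation and known bounds

We assume throughout:

**A.** $p\ge2$, and $f_0:[0,\infty)\to(0,\infty)$ is a fixed strictly decreasing function such that $f(x)=f_0(\|x\|^2)$ is a probability density on $\mathbb R^p$.

For $\Sigma$ positive definite, put $\|x\|_\Sigma=(x'\Sigma^{-1}x)^{1/2}$ and $\sigma_\Sigma(a)=(a'\Sigma a)^{1/2}$. Let $P_{\theta,\Sigma}$ have density $(\det\Sigma)^{-1/2}f_0(\|x-\theta\|_\Sigma^2)$, and let $F_0=P_{0,I}$. Denote by $H_0$ the univariate marginal of $F_0$. Its density $h_0$ is bounded, continuous, positive, even and strictly decreasing in $|x|$.

Let $\mathcal V_\varepsilon(P)$ be the set of distributions $(1-\varepsilon)P+\varepsilon G$ with $G$ arbitrary. For an affine equivariant functional $T$, the maximum bias and the contamination sensitivity are

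$$B(T,\varepsilon)=\sup_{F\in\mathcal V_\varepsilon(P_{\theta,\Sigma})}\|T(F)-\theta\|_\Sigma,\qquad \gamma(T)=\limsup_{\varepsilon\to0}\frac{B(T,\varepsilon)}{\varepsilon}.$$

Neither depends on $(\theta,\Sigma)$. For $0<\varepsilon<1/2$ write

$$\eta(\varepsilon)=\frac{\varepsilon}{1-\varepsilon},\qquad d_1(\varepsilon)=H_0^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

Then $d_1(\varepsilon)\sim\varepsilon/(2h_0(0))$ as $\varepsilon\to0$, and $d_1(\varepsilon)\to\infty$ as $\varepsilon\to1/2$. Theorem 1 of Adrover and Yohai (2002) gives, for every affine equivariant $T$,

$$B(T,\varepsilon)\ge d_1(\varepsilon),\qquad \gamma(T)\ge\frac1{2h_0(0)}.\tag{1}$$

Let $m_1(c)$ and $m_2(c)$ be the half-lengths of the intervals centered at $c$ whose $H_0$-probabilities are $(1-2\varepsilon)/(2(1-\varepsilon))$ and $1/(2(1-\varepsilon))$. Put $d_2=m_2(d_1)$ and $d_0=\sup_{0\le c\le d_1}c/m_1(c)$. By Theorem 4 of the same paper and by Chen and Tyler (2002), the maximum biases of the MP estimate and of Tukey's median are

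$$B_{\rm MP}(\varepsilon)=d_1+d_2d_0,\qquad B_{\rm TM}(\varepsilon)=H_0^{-1}\big(\tfrac12+\eta(\varepsilon)\big),\tag{2}$$

with $B_{\rm TM}=\infty$ for $\varepsilon\ge1/3$. Both estimates have sensitivity $1/h_0(0)$.

## 3. The intersection estimate and its maximum bias

Call $(\theta,\Sigma,\varepsilon)$ a *fit* of $F$, of *level* $\varepsilon$, if $0<\varepsilon<1/2$ and $F\in\mathcal V_\varepsilon(P_{\theta,\Sigma})$. Let $\mathcal E(\theta,\Sigma,r)=\{t:\|t-\theta\|_\Sigma\le r\}$. A functional attaining (1) for all $\varepsilon$ would lie in $\mathcal E(\theta,\Sigma,d_1(\varepsilon))$ for every fit. We therefore enlarge these ellipsoids just enough for them to meet, with a cap on their radii. Intersecting over all levels to avoid specifying $\varepsilon$ is in the spirit of Lepski (1991).

The cap is a univariate quantity. Let $L_{c,\sigma}(x)=H_0((x-c)/\sigma)$, let $d_v$ be the total variation distance, and set

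$$\omega(\varepsilon)=\sup\{|c|: d_v(L_{c,\sigma},H_0)\le\eta(\varepsilon)\text{ for some }\sigma>0\}.$$

This is a location-scale form of the variation gauge of Donoho and Liu (1988) and He and Simpson (1993). For $1\le c\le\infty$ and a distribution $F$ that has a fit, define the compact convex set

$$Z_c(F)=\bigcap_{\text{fits }(\theta,\Sigma,\varepsilon)\text{ of }F}\mathcal E\big(\theta,\Sigma,\min\{c\,d_1(\varepsilon),\omega(\varepsilon)\}\big).$$

Let $c(F)$ be the smallest $c\ge1$ for which $Z_c(F)\neq\emptyset$. The *intersection estimate* $T_{\rm I}(F)$ is the centroid of $Z_{c(F)}(F)$, taken within its affine hull. Distributions without a fit do not affect the maximum bias, and for them we use the MP functional.

**THEOREM 1.** *Assume* A. *Then $T_{\rm I}$ is well defined, affine equivariant and Fisher consistent, and it has the following properties.*

(i) *For every $0<\varepsilon<1/2$,*
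$$B(T_{\rm I},\varepsilon)\le\omega(\varepsilon)<\min\{B_{\rm MP}(\varepsilon),B_{\rm TM}(\varepsilon)\}.$$

(ii) *$\gamma(T_{\rm I})\le\gamma(T)$ for every affine equivariant $T$, and*
$$\gamma(T_{\rm I})=\frac{\kappa(F_0)}{2h_0(0)}\qquad\text{with}\qquad 1\le\kappa(F_0)\le\kappa_p:=\min\Big\{1.3,\ \sqrt{\tfrac{2p}{p+1}}\Big\}.$$

(iii) *There are $\varepsilon_0<1/2$ and $C<\infty$, depending only on $H_0$, such that $B(T_{\rm I},\varepsilon)\le C\,d_1(\varepsilon)$ for all $0<\varepsilon<1/2$, and*
$$B(T_{\rm I},\varepsilon)=d_1(\varepsilon)\qquad\text{for }\varepsilon_0\le\varepsilon<1/2.$$

**REMARK 1.** At the normal model $\gamma(T_{\rm I})<1.63$ for all $p$. The lower bound is $1.25$, and the value for the two medians in (2) is $2.51$. The constant of Diakonikolas et al. (2018), who assume the covariance known, is $\sqrt\pi\approx1.77$.

**REMARK 2.** By (1) and (iii), $T_{\rm I}$ has exactly minimax bias among affine equivariant functionals when $\varepsilon\ge\varepsilon_0$. In contrast, $B_{\rm MP}/d_1\ge1+d_0\to\infty$ as $\varepsilon\to1/2$. For normal models, and for Student models with fixed degrees of freedom, $H_0$ does not depend on $p$, so neither do $\varepsilon_0$ and $C$. The threshold produced by the proof is very close to $1/2$.

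The next theorem shows that the equality in (iii) cannot be extended to all $\varepsilon$, and that $\kappa(F_0)$ can exceed 1.

**THEOREM 2.** *Let $p=2$ and let $f(x)$ be proportional to $\exp(-\|x\|^\nu)$, with $\nu$ sufficiently large. For all sufficiently small $\varepsilon$, every affine equivariant $T$ satisfies $B(T,\varepsilon)\ge1.05\,d_1(\varepsilon)$. Hence $1.05\le\kappa(F_0)\le2/\sqrt3<1.155$.*

**REMARK 3.** We have not determined $\kappa(F_0)$ at the normal model. Unlike the MP estimate, $T_{\rm I}$ uses the generator $f_0$, and we give no efficient algorithm for computing it.

## 4. Estimates based on samples

An empirical distribution has no fit, so a tolerance is needed. Let

$$D(F,G)=\sup_S|F(S)-G(S)|,$$

where $S$ ranges over the sets $\{x:a'x\in J\}$ with $J$ an interval, possibly unbounded. This distance is affine invariant, and $D\le d_v$.

Let $F_n$ be the empirical distribution. Call $(\theta,\Sigma,\varepsilon)$ an *$n$-fit* if it is a fit of some $G$ with $D(G,F_n)\le n^{-1/3}$. Given a continuous function $\beta\ge B(T_{\rm I},\cdot)$ on $(0,1/2)$, let $T_n$ be the centroid of the set of minimizers of

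$$Q_n(t)=\sup_{n\text{-fits}}\{\|t-\theta\|_\Sigma-\beta(\varepsilon)\}.$$

If there is no $n$-fit, or if $Q_n\equiv\infty$, let $T_n$ be the sample mean. Otherwise $Q_n$ is convex, lower semicontinuous and coercive, so the centroid exists. The estimate $T_n$ is affine equivariant.

**THEOREM 3.** *Assume* A. *For i.i.d. observations from any $F\in\mathcal V_\varepsilon(P_{\theta,\Sigma})$ with $0<\varepsilon<1/2$,*
$$\limsup_{n\to\infty}\|T_n-\theta\|_\Sigma\le\beta(\varepsilon)\quad\text{a.s.}$$

**REMARK 4.** By Theorem 1 one may take $\beta=\min\{B_{\rm MP},B_{\rm TM},\bar c\,d_1\}$, for a bounded continuous function $\bar c$ that tends to $\kappa(F_0)$ at 0 and equals 1 near $1/2$.

## APPENDIX

For indexed fits we write $P_j$, $f_j$, $\|\cdot\|_j$ and $\sigma_j$, with $j\ge1$, for the law, density, norm and scale associated with $(\theta_j,\Sigma_j)$. For finitely many fits of $F$ we have, as measures,

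$$F\ge\max_j(1-\varepsilon_j)f_j\,dx.\tag{3}$$

Since $\int\max(f_j,f_k)=1+d_v(P_j,P_k)$ and $d_v(P_j,F)\le\varepsilon_j$, it follows that

$$d_v(P_j,P_k)\le\eta(\max\{\varepsilon_j,\varepsilon_k\}),\qquad d_v(P_j,P_k)\le\varepsilon_j+\varepsilon_k.\tag{4}$$

**LEMMA 1.** *Let $s_*<1$. The set of $(c,\sigma)$ with $s=D(L_{c,\sigma},H_0)\le s_*$ is relatively compact in $\mathbb R\times(0,\infty)$. On this set $|c|\le Ks$ and $|\sigma-1|\le Ks$, where $K=K(s_*)$ depends only on $s_*$ and $H_0$. Consequently, if $D(P_1,P_2)\le s\le s_*$, then for all $a$ and $x$,*
$$\|\theta_2-\theta_1\|_1\le Ks,\qquad\sigma_2(a)\le(1+Ks)\sigma_1(a),\qquad\|x\|_1\le(1+Ks)\|x\|_2 .$$

PROOF. We have $D(L_{c,\sigma},H_0)\to1$ in each of three cases. If $\sigma\to0$, use the interval $[c-\sqrt\sigma,c+\sqrt\sigma]$. If $\sigma\to\infty$, use $[-\sqrt\sigma,\sqrt\sigma]$. If $\sigma$ is bounded and $|c|\to\infty$, use a half-line ending at $c/2$. This proves relative compactness.

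Comparing the two distribution functions at $c$ and $c+\sigma$ gives $|H_0(c)-H_0(0)|\le s$ and $|H_0(c+\sigma)-H_0(1)|\le s$. As $h_0$ is bounded away from zero on compact sets, the linear bounds follow. For the last assertion, apply them to $a'X$, with $c=a'(\theta_2-\theta_1)/\sigma_1(a)$ and $\sigma=\sigma_2(a)/\sigma_1(a)$, and use $\|x\|_j=\sup_a a'x/\sigma_j(a)$. □

Part (b) of the next lemma is the usual minimum distance argument [Donoho and Liu (1988)].

**LEMMA 2.** (a) *$\omega\ge2d_1$, and $\omega\le C_1d_1$ on $(0,1/4]$, where $C_1$ depends only on $H_0$.*

(b) *Among finitely many fits of $F$, the center of one with lowest level lies in every $\mathcal E(\theta_j,\Sigma_j,\omega(\varepsilon_j))$. Hence $Z_\infty(F)\ne\emptyset$.*

(c) *$\omega<\min\{B_{\rm MP},B_{\rm TM}\}$ on $(0,1/2)$.*

PROOF. (a) We have $d_v(L_{2d_1,1},H_0)=2H_0(d_1)-1=\eta$. If $\varepsilon\le1/4$, Lemma 1 gives $\omega\le K(1/3)\eta\le2K(1/3)h_0(0)d_1$.

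(b) Apply the first bound in (4) to every projection $a'X$. The last claim follows by compactness.

(c) By Lemma 1 and continuity, the supremum defining $\omega$ is attained at some $L=L_{c,\sigma}$ with $c=\omega>0$. Let $l$ be the density of $L$. Since $(1-\varepsilon)\int\max(h_0,l)\le1$, there is a distribution
$$G=(1-\varepsilon)H_0+\varepsilon G_0=(1-\varepsilon)L+\varepsilon G_1.$$
Let $m$ and $S$ be its median and MAD, which are unique because $h_0>0$.

The first representation gives $|m|\le d_1$, and $m=d_1$ only if $G_0((-\infty,m))=0$. It also gives $S\le m_2(m)\le d_2$. The second gives $|m-c|/\sigma\le d_1$ and $S/\sigma\ge m_1(|m-c|/\sigma)$, with equality in the latter only if $G_1([m-S,m+S])=1$. Therefore
$$c\le m+d_0S\le d_1+d_0d_2 .$$
If $c=d_1+d_0d_2$, then both $G_0$ and $G_1$ vanish on $(-\infty,m-S)$. Thus $H_0(x)=H_0((x-c)/\sigma)$ on that half-line, which forces $c=0$. Hence $\omega<B_{\rm MP}$.

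Next, $H_0(c)-\frac12=H_0(c)-L(c)\le d_v(L,H_0)\le\eta$. Equality throughout would require $h_0\ge l$ to the left of $c$ and $h_0\le l$ to the right. Then $h_0(c)=h_0(0)/\sigma$, so $\sigma>1$. But then $L(x)>H_0(x)$ for very negative $x$, a contradiction. Hence $\omega<B_{\rm TM}$. □

**LEMMA 3.** *Given finitely many $(\theta_j,\Sigma_j)$ and $r_j>0$, suppose that $c=\min_t\max_j\|t-\theta_j\|_j/r_j$ is positive, and place the origin at a minimizer. Then there are a subfamily of at most $p+1$ indices and positive multiples $a_j$ of $\Sigma_j^{-1}\theta_j$ such that, on this subfamily,*
$$\sum_ja_j=0,\qquad \frac{a_j'\theta_j}{\sigma_j(a_j)}=\|\theta_j\|_j=c\,r_j.\tag{5}$$

PROOF. At a minimizer, zero is a convex combination of the gradients of the active functions. These gradients are negative multiples of $\Sigma_j^{-1}\theta_j$. Apply Carathéodory's theorem. □

Lemmas 4–6 treat fits of small level. A *score* is a Borel function $\psi:\mathbb R^p\to[-1,1]$ with $\psi(-x)=-\psi(x)$ and $\psi(tx)=\psi(x)$ for $t>0$. Because scores are odd, their expectations are insensitive to first order to a change of scatter. With $Z\sim N(0,I)$ and $m=\sqrt{2/\pi}$, put
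$$\langle\psi,n\rangle=E[\psi(Z)\,n'Z]/m\qquad\text{for unit vectors }n.$$
The first part of the next proof is Jung's argument. The second part goes below $\sqrt2$ by using all the vectors at once.

**LEMMA 4.** *Let $n_j$ be at most $p+1$ unit vectors with $\sum\lambda_jn_j=0$, where $\lambda_j>0$ and $\sum\lambda_j=1$. There are weights $\mu_j\ge0$, not all zero, and scores $\psi_j$ such that $\sum\mu_j\psi_j\equiv0$, and $\langle\psi_j,n_j\rangle\ge1/\kappa_p$ whenever $\mu_j>0$.*

PROOF. Let $\rho_{jk}=n_j'n_k$, and choose a pair attaining $\rho_*=\min\rho_{jk}$. Give weight 1 to these two indices and 0 to the others, and take $\psi_j=-\psi_k=\operatorname{sign}((n_j-n_k)'x)$. Then
$$\langle\psi_j,n_j\rangle=\langle\psi_k,n_k\rangle=\sqrt{(1-\rho_*)/2}.$$
With $q=\sum\lambda_j^2\ge1/(p+1)$ we have $0=\sum\lambda_j\lambda_k\rho_{jk}\ge q+(1-q)\rho_*$, so $\rho_*\le-1/p$. The displayed value is therefore at least $\sqrt{(p+1)/(2p)}$. It is also at least $10/13$ if $\rho_*\le-31/169$. It remains to reach $10/13$ when all $\rho_{jk}\ge-31/169$.

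Let $r=0.97$ and $\varphi(y)=E\operatorname{sign}(ry+\sqrt{1-r^2}\,W)$, with $W$ standard normal. Put
$$Y_j=n_j'Z,\qquad S=\sum_k\lambda_k\varphi(Y_k),\qquad u_j(Z)=\frac{\varphi(Y_j)-S}{1+|S|}.$$
The functions $u_j$ are odd, $|u_j|\le1$, and $\sum\lambda_ju_j\equiv0$. Since $E[\varphi(Y_j)Z]=rm\,n_j$, we have $E[SZ]=0$. Sheppard's formula gives $E[\varphi(Y_j)\varphi(Y_k)]=m^2\arcsin(r^2\rho_{jk})$.

The function $\arcsin x-x$ is nonpositive on $[-1,0]$ and convex on $[0,1]$, and $\arcsin r^2-r^2<0.2845$. Hence, for $-31/169\le\rho\le1$,
$$\arcsin(r^2\rho)\le r^2\rho+0.2845\,\rho_+\le r^2\rho+0.2845\,\frac{169\rho+31}{200}.$$
Averaging with weights $\lambda_j\lambda_k$ removes the terms linear in $\rho$. Thus $ES^2\le0.2845\cdot0.155\,m^2<(0.21m)^2$.

Let $U_j=(S\operatorname{sign}Y_j)_+$. Since $0\le Y_j\varphi(Y_j)\le|Y_j|$,
$$Y_ju_j=Y_j\varphi(Y_j)-\frac{Y_jS+Y_j\varphi(Y_j)|S|}{1+|S|}\ \ge\ Y_j\varphi(Y_j)-|Y_j|\frac{2U_j}{1+U_j}.$$
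Because $E[Y_jS]=0$, the Cauchy–Schwarz inequality gives $E[|Y_j|U_j]=\frac12E|Y_jS|\le0.105\,m$. Apply Jensen's inequality to the increasing concave function $2u/(1+u)$, under the probability with density $|Y_j|/m$. This yields
$$E[Y_ju_j]/m\ge0.97-\frac{0.21}{1.105}>0.779>\frac{10}{13}.$$

Finally, put $R=\|Z\|$, $\psi_j(0)=0$ and $\psi_j(x)=E[R\,u_j(Rx/\|x\|)]/ER$. These are scores with $\sum\lambda_j\psi_j\equiv0$. Independence of $R$ and $Z/R$ gives $\langle\psi_j,n_j\rangle=E[Y_ju_j]/m$. Take $\mu_j=\lambda_j$. □

**LEMMA 5.** *Let $d=\|\theta\|_\Sigma>0$ and $n=\Sigma^{-1}\theta/\|\Sigma^{-1}\theta\|$. As $d\to0$ and $\Sigma\to I$, uniformly over scores $\psi$ and over the direction of $\theta$,*
$$\int\psi\,dP_{\theta,\Sigma}=2h_0(0)\,d\,\big(\langle\psi,n\rangle+o(1)\big).$$

PROOF. First let $\Sigma=I$. With $t=u'n$, the direction $X/\|X\|$ has density on the unit sphere
$$g(u)=\int_{-dt}^\infty f_0\big(s^2+d^2(1-t^2)\big)(s+dt)^{p-1}\,\mathrm ds .$$
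Replacing the lower limit by 0 changes $g$ by $O(d^p)=o(d)$. The function $f_0$ is bounded, decreasing and almost everywhere continuous. So dominated convergence gives, in $L^1$ of the sphere,
$$\frac{g(u)-g(-u)}{2d}\to A\,u'n,\qquad A=(p-1)\int_0^\infty f_0(s^2)s^{p-2}\,\mathrm ds<\infty.$$
Hence $\int\psi\,dP_{\theta,I}=A'd(\langle\psi,n\rangle+o(1))$ uniformly, for some constant $A'$. The choice $\psi=\operatorname{sign}(n'x)$ shows that $A'=2h_0(0)$.

For general $\Sigma$, apply this to the score $\psi\circ\Sigma^{1/2}$ and the direction $v=\Sigma^{-1/2}\theta/d$. As $\Sigma\to I$ we have $v-n\to0$, and the $N(0,\Sigma)$ density converges to the $N(0,I)$ density in $L^1((1+\|x\|)dx)$. Therefore $\langle\psi\circ\Sigma^{1/2},v\rangle-\langle\psi,n\rangle\to0$ uniformly. □

**LEMMA 6.** *Every $\kappa>\kappa_p$ has the following property.*

$(\mathrm P_\kappa)$ *There is $e>0$ such that, for every $F$, the ellipsoids $\mathcal E(\theta,\Sigma,\kappa d_1(\varepsilon))$ over the fits of $F$ with $\varepsilon\le e$ have a common point.*

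PROOF. Suppose not. By compactness, for arbitrarily small $e\le1/4$ some $F$ has finitely many such fits with no common point. Apply Lemma 3 with $r_j=d_1(\varepsilon_j)$. Then $c>\kappa$, and $c\le C_1$ by Lemma 2. Keep only the subfamily in (5), and change coordinates linearly so that one of its members has scatter $I$.

By (4) and Lemma 1, all $\Sigma_j\to I$ as $e\to0$. Also $\|\theta_j\|_j=c\,d_1(\varepsilon_j)\to0$. Apply Lemma 4 to $n_j=a_j/\|a_j\|$, with $\lambda_j$ proportional to $\|a_j\|$. When $\mu_j>0$, Lemma 5 gives
$$\int\psi_j\,dF\ge(1-\varepsilon_j)\int\psi_j\,dP_j-\varepsilon_j\ge\varepsilon_j\big(\kappa/\kappa_p-1+o(1)\big),$$
which is positive for small $e$. This contradicts $\sum\mu_j\psi_j\equiv0$. □

Lemmas 7 and 8 treat fits of level near $1/2$. If the ellipsoids of such fits do not meet, the fits split into two tight clusters. Lemma 7 shows that the mass gained from the spread within a cluster exceeds the mass lost in the tails.

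**LEMMA 7.** *There is $\tau\in(0,1/8)$, depending only on $H_0$, with the following property. Let $P$ and $Q$ belong to the model, with densities $f_P,f_Q$ and $d_v(P,Q)\le\tau$. Let $A,A'$ be halfspaces with $Q(A')\ge1-\tau$ and $P(A)\ge P(A')$. Then*
$$\int_A\max(f_P,f_Q)\ge Q(A').$$

PROOF. We may take $Q=F_0$ and $P=P_{\theta,\Sigma}$. Let $s=d_v(P,Q)$ and $K=K(1/2)$. Below, $o(1)$ denotes a bound that depends only on $H_0$ and $\tau$ and tends to 0 with $\tau$. By Lemma 1, the quantities $\|\theta\|$, $\|\theta\|_\Sigma$ and $|1/\sigma_\Sigma(a)-1|$, for unit $a$, are all at most $Ks$.

Write $A'=\{a'x>-z\}$ with $\|a\|=1$ and $z\ge H_0^{-1}(1-\tau)$. Then $P(A')=H_0((z+a'\theta)/\sigma_\Sigma(a))$. For small $\tau$, the argument differs from $z$ by at most $2K(1+z)s\le z/2$. Since $h_0$ is integrable and decreasing on $(0,\infty)$, we have $zh_0(z/2)\to0$ as $z\to\infty$. Therefore
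$$Q(A')-P(A')\le2K(1+z)h_0(z/2)\,s=o(1)\,s.\tag{6}$$

Let $N=A^c$. Then $P(N)\le2\tau$ and $Q(N)\le3\tau<1/2$, so $-N\subset A$ and $P(-N)\le4\tau$. Put $I_A=\int_A(f_Q-f_P)_+$. Since $f_Q$ is even and $f_P(-x)=f_P(x+2\theta)$,
$$s-I_A=\int_{-N}\big(f_Q(x)-f_P(-x)\big)_+dx\le I_A+J,\qquad J=\int_{-N}\big(f_P(x)-f_P(x+2\theta)\big)_+dx.\tag{7}$$

We claim that $J=o(1)s$, and we may assume $\theta\ne0$. In coordinates that standardize $P$,
$$J=\int_\Lambda(f(x)-f(x+\Delta))_+dx.$$
Here $\delta=\|\Delta\|\le2Ks$, and $\Lambda=\{b'x>y\}$ with $\|b\|=1$ and $y\ge H_0^{-1}(1-4\tau)$. Let $u=\Delta/\delta$ and $W=\Lambda\cap\{u'x>-\delta/2\}$, the set on which the integrand is positive. Then
$$J=F_0(W)-F_0(W+\Delta)\le F_0\big(\Lambda\setminus(\Lambda+\Delta)\big)+F_0\big(\Lambda\cap\{|u'x|\le\delta/2\}\big).$$

The first term is at most $\delta h_0(y)$. For the second, choose a unit vector $u_\perp\perp u$ with $b\in\operatorname{span}(u,u_\perp)$. On the set in question, $|u_\perp'x|\ge y-\delta/2$. Let $h_2$ be the bivariate marginal density of $F_0$. It is radially decreasing, it is determined by $H_0$ through the characteristic function, and $\int h_2(0,w)\,dw=h_0(0)<\infty$. The second term is therefore at most
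$$2\delta\int_{y-\delta/2}^\infty h_2(0,w)\,dw=o(1)\,\delta,$$
which proves the claim.

By (7), $I_A\ge s/3$ for small $\tau$. Hence $\int_A\max(f_P,f_Q)=P(A)+I_A\ge P(A')+s/3$, and (6) completes the proof. □

**LEMMA 8.** *There is $\bar\varepsilon<1/2$, depending only on $H_0$, such that for every $F$ the ellipsoids $\mathcal E(\theta,\Sigma,d_1(\varepsilon))$ over the fits of $F$ with $\varepsilon\ge\bar\varepsilon$ have a common point.*

PROOF. Take $\tau$ from Lemma 7 and let $K=K(1-\tau/4)$. Choose $\bar\varepsilon$ so that $d_1(\bar\varepsilon)>K(K+2)$ and $H_0(d_1(\bar\varepsilon))\ge1-\tau$.

Suppose that there is no common point. Compactness and Lemma 3 give finitely many fits satisfying (5), with $r_j=d_1(\varepsilon_j)$ and $c>1$. The halfspaces $A_j=\{a_j'x>0\}$ then satisfy
$$P_j(A_j)\ge1-\tau,\qquad(1-\varepsilon_j)P_j(A_j)>\tfrac12.\tag{8}$$

We first split the fits into two clusters. Since $\sum_ka_k'\theta_1=0$, some index, say 2, has $a_2'\theta_1\le0$. Thus
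$$\|\theta_1-\theta_2\|_2\ge a_2'(\theta_2-\theta_1)/\sigma_2(a_2)>K(K+2).$$
Let $o_{jk}=\int\min(f_j,f_k)=1-d_v(P_j,P_k)$. If both $o_{1j}$ and $o_{2j}$ were at least $\tau/4$, Lemma 1 would give
$$\|\theta_1-\theta_2\|_2\le\|\theta_j-\theta_2\|_2+(1+K)\|\theta_1-\theta_j\|_j\le K(K+2).$$
So $\min(o_{1j},o_{2j})<\tau/4$ for every $j$, and in particular $o_{12}<\tau/4$. On the other hand, (3) gives
$$2\ge\int\max(f_1,f_2,f_j)\ge3-o_{12}-o_{1j}-o_{2j}.$$
Hence exactly one of $o_{1j},o_{2j}$ exceeds $1-\tau/2$. This splits the indices into two nonempty classes $\mathcal J_1$ and $\mathcal J_2$, each of $d_v$-diameter at most $\tau$.

Let $b=\sum_{j\in\mathcal J_1}a_j$. Choose $i\in\mathcal J_1$ with the lowest level. Let $k\in\mathcal J_1$ minimize $a_k'\theta_i/\sigma_i(a_k)$, and call the minimum $\zeta$. Since $H_0(\zeta)=P_i(A_k)\ge1-2\tau$, we have $\zeta>0$. Therefore
$$b'\theta_i\ge\zeta\sum_{j\in\mathcal J_1}\sigma_i(a_j)\ge\zeta\,\sigma_i(b),$$
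and the first inequality shows that $b\ne0$. So $A=\{b'x>0\}$ satisfies $P_i(A)\ge P_i(A_k)$. By (3), the inequality $\varepsilon_i\le\varepsilon_k$, Lemma 7 and (8),
$$F(A)\ge(1-\varepsilon_k)\int_A\max(f_i,f_k)\ge(1-\varepsilon_k)P_k(A_k)>\tfrac12 .$$
Since $\sum_{j\in\mathcal J_2}a_j=-b$, the same argument gives $F(b'x<0)>1/2$. This is impossible. □

**PROOF OF THEOREM 1.** Let $F$ have a fit. If all its fits have level at least $\bar\varepsilon$, then $Z_1(F)\neq\emptyset$ by Lemmas 8 and 2(a), so $c(F)=1$.

Otherwise $F$ has a fit of level below $\bar\varepsilon$. By (4), every other fit is within $d_v$-distance $\bar\varepsilon+1/2<1$ of it. Put $K=K(\bar\varepsilon+1/2)$. Lemma 1 shows that, for every $t\in Z_\infty(F)$ and every fit $(\theta,\Sigma,\varepsilon)$,
$$\|t-\theta\|_\Sigma\le M:=K+(1+K)\,\omega(\bar\varepsilon).\tag{9}$$
With $C=\max\{C_1,M/d_1(1/4)\}$, Lemma 2 then gives $Z_C(F)=Z_\infty(F)\ne\emptyset$.

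Since $Z_c=\bigcap_{c'>c}Z_{c'}$, compactness shows in both cases that the smallest admissible $c$ exists and is at most $C$. So $T_{\rm I}$ is well defined, and $B(T_{\rm I},\varepsilon)\le\min\{Cd_1(\varepsilon),\omega(\varepsilon)\}$. Fits and centroids transform equivariantly under nonsingular affine maps, and letting $\varepsilon\to0$ gives Fisher consistency. Part (i) now follows from Lemma 2(c).

For (iii), choose $\varepsilon_0$ with $d_1(\varepsilon_0)\ge M$, and take a fit of level $\varepsilon\ge\varepsilon_0$. Then $\|T_{\rm I}(F)-\theta\|_\Sigma\le d_1(\varepsilon)$, because $c(F)=1$ in the first case and by (9) in the second. The reverse inequality for $B$ is (1).

For (ii), we first show that if $1<\kappa<2$ and $(\mathrm P_\kappa)$ holds, then
$$B(T_{\rm I},\varepsilon)\le\kappa\,d_1(\varepsilon)\quad\text{for all small }\varepsilon.\tag{10}$$
Let $F\in\mathcal V_\varepsilon(F_0)$ with $\varepsilon\le\min\{e,1/4\}$. Let $t$ be the point provided by $(\mathrm P_\kappa)$, so that $\|t\|\le2d_1(\varepsilon)$.

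Consider a fit $(\theta,\Sigma,\varepsilon')$ with $\varepsilon'>e$. The ellipsoids $\mathcal E(0,I,d_1(\varepsilon))$ and $\mathcal E(\theta,\Sigma,d_1(\varepsilon'))$ share a point $y$. Otherwise both open sides of a strictly separating hyperplane would have $F$-probability greater than $1/2$. By (4) and Lemma 1,
$$\|t-\theta\|_\Sigma\le d_1(\varepsilon')+\|t-y\|_\Sigma\le d_1(\varepsilon')+3\big(1+K(3/4)\big)d_1(\varepsilon).$$
For small $\varepsilon$ the last term is at most $(\kappa-1)d_1(e)$. Since $\omega\ge2d_1$, we conclude that $t\in Z_\kappa(F)$. Hence $c(F)\le\kappa$, which proves (10).

Lemma 6, (10) and (1) give $1\le\kappa(F_0)\le\kappa_p$. Now let $T$ be affine equivariant. If $2h_0(0)\gamma(T)\ge2$, there is nothing to prove. Otherwise take any $\kappa$ with $2h_0(0)\gamma(T)<\kappa<2$. Then $B(T,\varepsilon)\le\kappa d_1(\varepsilon)$ for small $\varepsilon$, so $(\mathrm P_\kappa)$ holds with common point $T(F)$. By (10), $2h_0(0)\gamma(T_{\rm I})\le\kappa$. Therefore $\gamma(T_{\rm I})\le\gamma(T)$. □

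**PROOF OF THEOREM 2.** We replace the two translates in Huber's (1964) argument by three distributions with different scatter matrices. Write $f(x)=g(r)$ in polar coordinates $(r,\phi)$, with $\nu\ge2$. Let $v_j$ be the unit vector at angle $\phi_j=2\pi j/3$, $j=1,2,3$. Put $b=1/\sqrt3$ and
$$\theta_j=\delta v_j,\qquad\Sigma_j^{-1/2}=\exp\{\delta b(2v_jv_j'-I)\}.$$
Then $\det\Sigma_j=1$. Differentiating in $\delta$, with dominated convergence, gives in $L^1$
$$f_j=f+\delta\,|g'(r)|\,\big[\cos(\phi-\phi_j)-br\cos2(\phi-\phi_j)\big]+o(\delta).$$

Let $V(c)$ be the average over $\phi$ of $\max_j[\cos(\phi-\phi_j)-c\cos2(\phi-\phi_j)]$. Let $R$ have density proportional to $r|g'(r)|$. Since $h_0(0)=2\int_0^\infty r|g'(r)|\,dr$,
$$\int\max_jf_j=1+2h_0(0)\,q\,\delta+o(\delta),\qquad q=\frac\pi2\,EV(bR).\tag{11}$$

We compute $V(c)$ for $1/2\le c\le1$. Let $y_1\ge y_2\ge y_3$ be the three values $\cos(\phi-\phi_j)$, whose sum is zero. For an angle $\alpha$ uniform on $[0,\pi/3]$,
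$$y_1=\cos(\pi/3-\alpha),\qquad y_1-y_2=\sqrt3\sin\alpha,\qquad y_3=-\cos\alpha .$$
With $w(y)=y-c(2y^2-1)$ we have
$$w(y_2)-w(y_3)=(y_2-y_3)(1+2cy_1)\ge0,\qquad w(y_2)-w(y_1)=\sqrt3\sin\alpha\,(2c\cos\alpha-1).$$
Averaging $w(y_1)+(w(y_2)-w(y_1))_+$ gives
$$V(c)=\frac{3\sqrt3}{2\pi}\Big[1-\frac c2+\frac{(2c-1)^2}{2c}\Big],\qquad\text{so}\qquad\frac\pi2V(b)=\frac{9-3\sqrt3}4<\frac1{1.05}.$$

The function $V$ is Lipschitz. Also $ER^k=\Gamma(1+(k+1)/\nu)/\Gamma(1+1/\nu)$, so $R\to1$ in $L^2$ as $\nu\to\infty$. Thus $q<1/1.05$ for large $\nu$.

Take $\delta=1.05\,d_1(\varepsilon)$. By (11), $\int\max f_j\le1/(1-\varepsilon)$ for small $\varepsilon$. The distribution $F$ with density proportional to $\max f_j$ then belongs to all three neighborhoods $\mathcal V_\varepsilon(P_j)$. Some $j$ has $v_j'T(F)\le0$, and for that index
$$\|T(F)-\theta_j\|_j\ge\delta/\sigma_j(v_j)=\delta e^{\delta b}\ge1.05\,d_1(\varepsilon).$$
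The upper bound on $\kappa(F_0)$ is Theorem 1(ii). □

**PROOF OF THEOREM 3.** The sets defining $D$ form a Vapnik–Chervonenkis class, so almost surely $D(F_n,F)\le n^{-1/3}$ for large $n$. Fix such a sample sequence. The true $(\theta,\Sigma,\varepsilon)$ is eventually an $n$-fit. It therefore suffices to show that, for each $\xi>0$, $\min Q_n\le\xi$ for all large $n$.

If this fails, Helly's theorem gives, for infinitely many $n$, a family of $p+1$ $n$-fits $(\theta_{jn},\Sigma_{jn},\varepsilon_{jn})$ whose ellipsoids of radii $\beta(\varepsilon_{jn})+\xi$ have no common point. The corresponding laws are within $D$-distance $1/2+\varepsilon+2n^{-1/3}$ of $P_{\theta,\Sigma}$. By Lemma 1 we may pass to a subsequence along which the triples converge to $(\theta_j,\Sigma_j,\varepsilon_j)$, with $\Sigma_j$ positive definite and $0\le\varepsilon_j\le1/2$.

The distributions $G$ in the definition of these $n$-fits converge weakly to $F$, by the Cramér–Wold theorem. Hence $F\ge(1-\varepsilon_j)P_j$. There are three cases.

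- If $0<\varepsilon_j<1/2$, then $\|T_{\rm I}(F)-\theta_j\|_j\le\beta(\varepsilon_j)$, and $\beta(\varepsilon_{jn})\to\beta(\varepsilon_j)$.
- If $\varepsilon_j=0$, then $F=P_j$ and $T_{\rm I}(F)=\theta_j$.
- If $\varepsilon_j=1/2$, then $\beta(\varepsilon_{jn})\ge d_1(\varepsilon_{jn})\to\infty$.

In each case $T_{\rm I}(F)$ eventually lies in the $j$th ellipsoid. It is then a common point of all $p+1$ of them, a contradiction. □
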